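\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Landmark Subspace Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fast landmark subspace clustering approximates a kernel on the unit sphere of $\R^d$ by an average over $D$ random subspaces of dimension $l$. The known uniform guarantee requires $D$ to grow linearly in $d$. We determine how many landmarks are actually needed. At bandwidth $\sigma\le1$, the worst-case uniform error is, up to absolute constants, $\min\{1,\sqrt{\Lambda/D}\}$, where
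$$
\Lambda=\sigma^{-2}\log\bigl(1+\min\{l\sigma^2,\,d-l\}\bigr).
$$
Thus $O(l/\epsilon^2)$ landmarks give accuracy $\epsilon$ in every ambient dimension and at every bandwidth, and at a fixed bandwidth the dependence on $l$ is only logarithmic. No estimator based on the same landmarks has a better rate. At a small constant accuracy, no feature map of any kind has dimension of smaller order than $\Lambda$.
\end{abstract}

\maketitle

\section{Introduction}

Random features make kernel methods applicable to large datasets. A kernel that is an integral of products is replaced by an average of $D$ products, and the kernel matrix of $n$ points then has an explicit factorization of rank at most $D$. The cost is linear in $n$ as long as $D$ does not grow with $n$. This holds if the approximation is uniform over the whole domain.

Wang and Lerman~\cite{WL} brought this idea to subspace clustering. The features of their fast landmark subspace (FLS) algorithm are Gaussian functions of the distances from a point to $D$ landmark subspaces. Their uniform bound is independent of $n$, but it is informative only when $D$ exceeds the ambient dimension $d$. Yet subspace clustering is typically used when $d$ is much larger than the dimension $l$ of the subspaces.

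This suggests a question: \emph{which dimension does the subspace kernel pay for?} For Fourier features the ambient dimension is unavoidable. Given fewer than $d$ frequencies, some unit vector $x$ is orthogonal to all of them, and $x$ and $-x$ receive identical features. We show that landmark subspaces behave differently, and we find the exact order of their number in terms of $d$, $l$, the bandwidth $\sigma$ and the accuracy $\epsilon$.

\subsection{Related Works}

Rahimi and Recht~\cite{RR} proved the uniform convergence of Fourier features, and Sriperumbudur and Szab\'o~\cite{SS} obtained its optimal rate in $D$. Theorem~4.1 of~\cite{WL} adapts the first argument to a class that includes subspace kernels, with failure probability $C_{d,f}\,\epsilon^{-2}\exp(-D\epsilon^2/(16d+8))$. More recently, Dutta and Dutta~\cite{DD} reduced the role of the ambient dimension for Fourier features by restricting the data to a manifold. Delogne and Jacques~\cite{DJ} studied kernels whose arguments, rather than landmarks, are subspaces. Their uniform guarantee uses a number of features of order $ld$.

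When the landmarks are points, Gaussian kernel sums converge uniformly at a dimension-free rate~\cite{LMST}, even over all bandwidths~\cite{Sri}. These proofs use the Hilbert space of the Gaussian kernel. Our lower bound shows that the number of landmarks cannot remain $O(\epsilon^{-2})$ when points are replaced by subspaces of growing dimension.

The closest estimates for subspaces come from quantum learning theory. Aaronson~\cite{Aar} showed that the functions $P\mapsto x^TPx$ on projections have complexity of order $\log d$. Cheng et al.~\cite{CHY} derived this from a matrix Khintchine inequality, and Arunachalam et al.~\cite{AQS} related such bounds to Holevo information, also for Gaussian states of finite energy. A subspace feature is a $\sigma^{-2}$-Lipschitz function of $x^TPx$, so this route costs a factor $\sigma^{-4}$. Altogether, the best count that we can extract from existing methods is of order
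\begin{equation}\label{eq:old}
\epsilon^{-2}\min\bigl\{d,\ \ \sigma^{-4}\log(1+\min\{l,d-l\}),\ \ \sigma^{-2}(d-l)\bigr\}.
\end{equation}
The three terms come from the VC dimension of level sets~\cite{JKPV}, the noncommutative Khintchine inequality~\cite{LP} with scalar contraction, and vector contraction~\cite{Mau}. Even for a fixed $l$, this count is unbounded as $d\to\infty$ and $\sigma\to0$. We know of no earlier lower bound for subspace kernels.

\subsection{Contributions of This Paper}

First, we replace~\eqref{eq:old} by $\Lambda/\epsilon^2$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\sigma^{-2}\log\bigl(1+\min\{l\sigma^2,\,d-l\}\bigr)\le l.
\end{equation}
No assumption is made on the data or on the distribution of the landmarks. Second, we prove a matching lower bound for all $d$, $l$, $D$ and $\sigma\le 1$, with no logarithmic gap and against all estimators. At constant accuracy it also holds against all feature maps. Third, we show that a single sample of $O((l+1)/\epsilon^2)$ affine flats works simultaneously for all bandwidths and all convex profiles. This extends the dimension-free theory of Gaussian kernel sums from points to flats.

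\subsection{Organization of This Paper}

Section~\ref{sec:kernel} recalls the subspace kernel and describes the regimes of $\Lambda$. Section~\ref{sec:theory} states the upper and lower bounds, reduces them to lemmas, and gives a consequence for eigenvectors. The remaining proofs are in the appendix.

\section{Kernels}\label{sec:kernel}

\subsection{Subspace Kernels}

Unless stated otherwise, $1\le l<d$, $0<\sigma\le1$ and $N=\sigma^{-2}\geq 1$. The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm or the cardinality, and logarithms are natural. Let $\G(d,l)$ be the Grassmannian of $l$-dimensional subspaces of $\R^d$ and let $\mu$ be a Borel probability measure on it. Following~\cite{WL}, for points of the unit sphere $\Sb^{d-1}$ we set
$$
f(x,L)=\exp(-\dist(x,L)^2/\sigma^2),\qquad
k_\mu(x_1,x_2)=\int f(x_1,L)f(x_2,L)\,d\mu(L).
$$

\subsection{Randomized Approximation}

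Independent landmarks $L_1,\dots,L_D$ with law $\mu$ give the approximation
$$
\hat k(x_1,x_2)=\frac1D\sum_{j=1}^Df(x_1,L_j)f(x_2,L_j).
$$
Its error $\|\hat k-k_\mu\|_\infty$ is measured over $\Sb^{d-1}\times\Sb^{d-1}$. We write $P_j$ for the orthogonal projection onto $L_j$ and $Q_j=I-P_j$, so that $\dist(x,L_j)=|Q_jx|$.

In FLS the landmarks are local best-fit flats~\cite{ZSWL} at selected points. If these points are drawn from the dataset with replacement, then, given the dataset, the flats are independent with a common law $\mu$. This law is hard to describe, so we want bounds that hold for every $\mu$.

\subsection{Effective Dimension}

The quantity $\Lambda$ of~\eqref{eq:Lambda} is always at least $\log2$. Three examples show its behavior.

\paragraph{\bf Example I}
If $l\le\sigma^{-2}$, then $l\log2\le\Lambda\le l$. This is the usual setting of low-dimensional subspaces and a narrow kernel. Neither $d$ nor $\sigma$ matters, whereas the minimum in~\eqref{eq:old} equals $d$ for small $\sigma$.

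\paragraph{\bf Example II}
If $l\ge\sigma^{-2}$ and $d\ge2l$, then $\Lambda=\sigma^{-2}\log(1+l\sigma^2)$. For instance, $\sigma^{-2}=\sqrt l$ gives $\Lambda=\sqrt l\log(1+\sqrt l)$, whereas the minimum in~\eqref{eq:old} is of order at least $l$.

\paragraph{\bf Example III}
For hyperplanes, $l=d-1$ and $\Lambda$ is of order $\min\{d,\sigma^{-2}\}$. In this case~\eqref{eq:old} turns out to be sharp.

\section{Theoretical Analysis}\label{sec:theory}

Our goal is to prove that
$$
\frac1{80}\min\{1,\sqrt{\Lambda/D}\}\ \le\ \sup_\mu\E\|\hat k-k_\mu\|_\infty\ \le\ C\min\{1,\sqrt{\Lambda/D}\}.
$$
The error never exceeds $1$, so this follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{Uniform Convergence}

\begin{theorem}\label{thm:upper}
For every $\mu$ and every $D\ge1$, we have $\E\|\hat k-k_\mu\|_\infty\le C\sqrt{\Lambda/D}$. Furthermore, for $0<\epsilon,\delta<1$, the bound $\|\hat k-k_\mu\|_\infty\le\epsilon$ holds with probability at least $1-\delta$ whenever
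$$
D\ge C\epsilon^{-2}\bigl(\Lambda+\log(1/\delta)\bigr).
$$
\end{theorem}

The proof starts with a standard reduction. The Gaussian width of a bounded set $V\subset\R^D$ is $w(V)=\E\sup_{v\in V}\langle g,v\rangle$, where $g=(g_1,\dots,g_D)$ is a standard Gaussian vector.

\begin{lemma}\label{lm:sym}
Let $\mathcal H$ be a class of continuous $[0,1]$-valued functions of a linear or affine subspace. Suppose that $w(\{(h(L_j))_{j\le D}:h\in\mathcal H\})\le\omega$ for all choices of $L_1,\dots,L_D$. Then for independent landmarks with any law $\mu$,
$$
\E\sup_{h_1,h_2\in\mathcal H}\Bigl|\frac1D\sum_jh_1(L_j)h_2(L_j)-\int h_1h_2\,d\mu\Bigr|\le C\,\frac{\omega+\sqrt D}{D}.
$$
\end{lemma}

We bound the width by different arguments for $l\le N$ and $l\ge N$.

For $l\le N$ the main idea is geometric. A point matters only if it is close to some landmark. It is then described by $l$ coordinates along that landmark and by a short normal vector. Guessing the landmark by a union bound would cost a factor $\sqrt{\log D}$. However, a point that is close to many landmarks offers many correct guesses, and a point that is close to few contributes little. The next lemma makes this precise.

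\begin{lemma}\label{lm:local}
Let $V\subset[0,1]^D$ be nonempty and let $V_i=\{v\in V:v_i\ne0\}\cup\{0\}$. Then
$$
w(V)\le\max_{i\le D}w(V_i)+3\sqrt D.
$$
\end{lemma}

To apply it, we decompose the Gaussian into compactly supported profiles. Let $\Phi$ be the set of functions
$$
\varphi(s)=\int(1-s/t)_+\,d\nu(t),\qquad s\ge0,
$$
where $\nu$ is a probability measure on $(0,\infty)$. The choice $d\nu=N^2te^{-Nt}dt$ gives $\varphi(s)=e^{-Ns}$. More generally, as in P\'olya's criterion, the choice $d\nu=t\,d\varphi'(t)$ shows that $\Phi$ contains every continuous convex function with $\varphi(0)=1$ and $\varphi(\infty)=0$.

\begin{lemma}\label{lm:flats}
For any affine flats $L_1,\dots,L_D\subset\R^d$ of dimension $l\ge0$,
$$
w\bigl(\{(\varphi(\dist(x,L_j)^2))_{j\le D}:\ x\in\R^d,\ \varphi\in\Phi\}\bigr)\le C\sqrt{(l+1)D}.
$$
\end{lemma}

For $l\ge N$ the main idea is algebraic. Up to a constant factor, $(1+N|Q_jx|^2)^{-1}$ is an inverse determinant. It is therefore a linear function of the symmetric tensor powers of $P_j$, which are again projections. H\"older's inequality then separates the point from the randomness. One free parameter in the determinant yields both terms of the minimum in~\eqref{eq:Lambda}.

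\begin{lemma}\label{lm:det}
If $l\ge N$, then for any $L_1,\dots,L_D\in\G(d,l)$,
$$
w\bigl(\{(f(x,L_j))_{j\le D}:x\in\Sb^{d-1}\}\bigr)\le C\sqrt{\Lambda D}.
$$
\end{lemma}

If $l\le N$, the same bound follows from Lemma~\ref{lm:flats} and Example~I. Lemma~\ref{lm:sym} and $\Lambda\ge\log2$ now give the first claim of Theorem~\ref{thm:upper}. Changing one landmark changes $\|\hat k-k_\mu\|_\infty$ by at most $1/D$. By McDiarmid's inequality, the error exceeds its mean by $\epsilon/2$ with probability at most $e^{-D\epsilon^2/2}$. This gives the second claim.

Lemmas~\ref{lm:sym} and~\ref{lm:flats} also prove the following theorem.

\begin{theorem}\label{thm:all}
Let $\mu$ be a probability measure on the affine flats of dimension $l\ge0$ in $\R^d$. Let $\mathcal H$ consist of the functions $L\mapsto\varphi(\dist(x,L)^2)$ with $x\in\R^d$ and $\varphi\in\Phi$. Then
$$
\E\sup_{h_1,h_2\in\mathcal H}\Bigl|\frac1D\sum_jh_1(L_j)h_2(L_j)-\int h_1h_2\,d\mu\Bigr|\le C\sqrt{\frac{l+1}D}.
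$$
\end{theorem}

Here the data need not be bounded. The bandwidth may be tuned after the landmarks are drawn, and it may vary from point to point.

\subsection{Lower Bounds}

Both lower bounds come from one arrangement of subspaces. It adapts Littlestone's construction of sets shattered by sparse disjunctions~\cite{Lit}.

\begin{lemma}\label{lm:shatter}
There are an integer $M\ge\Lambda/4$, a number $0<\theta\le1/e$, distinct subspaces $L_j^\tau\in\G(d,l)$ for $j\le M$ and $\tau=\pm1$, and points $x_u\in\Sb^{d-1}$ for $u\in\{\pm1\}^M$, such that
$$
f(x_u,L_j^\tau)=\begin{cases}1,&u_j=\tau,\\ \theta,&u_j\ne\tau.\end{cases}
$$
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $1\le l<d$, $0<\sigma\le1$ and $D\ge1$.
\begin{enumerate}
\item For every estimator $\tilde k$ computed from $D$ independent landmarks with law $\mu$,
$$
\sup_\mu\E\|\tilde k-k_\mu\|_\infty\ge\frac1{80}\min\{1,\sqrt{\Lambda/D}\}.
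$$
\item There is a measure $\mu$ with the following property. If a map $\Psi:\Sb^{d-1}\to\R^D$ satisfies $|\langle\Psi(x_1),\Psi(x_2)\rangle-k_\mu(x_1,x_2)|\le1/100$ for all $x_1,x_2$, then $D\ge\Lambda/80$.
\end{enumerate}
\end{theorem}

The second part covers landmarks and nonnegative weights that are chosen with full knowledge of $\mu$. Both proofs use only the points $x_u$, and these lie on subspaces in the support of $\mu$. The bounds therefore persist when the domain is restricted to the union of those subspaces. Taking $\sigma^2=1/l$ shows that Theorem~\ref{thm:all} is also sharp for $1\le l<d$ and $D\ge l$.

\subsection{Convergence of Eigenvectors}

For points $x_1,\dots,x_n\in\Sb^{d-1}$, let $W_{ij}=k_\mu(x_i,x_j)$ and $\rho_i=\frac1n\sum_jW_{ij}$. The normalized kernel matrix $\mb L_n$ has entries $W_{ij}/(n\sqrt{\rho_i\rho_j})$. Define $\hat W_{ij}$, $\hat\rho_i$ and $\hat{\mb L}_n$ in the same way from $\hat k$. Wang and Lerman bound the error of the eigenvectors in $L_2$. Uniform convergence also controls each coordinate, and hence the embedding of each data point.

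\begin{corollary}\label{cor:eig}
Let $D$ be as in Theorem~\ref{thm:upper}. With probability at least $1-\delta$, the following holds for all finite datasets at once. Suppose that $\min_i\rho_i\ge\rho$, that $\lambda$ is a simple eigenvalue of $\mb L_n$ at distance at least $\gamma$ from $0$ and from the other eigenvalues, and that $\epsilon\le\gamma\rho^2/12$. Then the corresponding unit eigenvectors of $\mb L_n$ and $\hat{\mb L}_n$, with suitable signs, satisfy
$$
\sqrt n\,\|\hat{\mb v}-\mb v\|_\infty\le\frac{30\,\epsilon}{\rho^3\gamma^2}.
$$
\end{corollary}

\section{Conclusion}

The number of random landmark subspaces needed for uniform accuracy $\epsilon$ is of order $\epsilon^{-2}\sigma^{-2}\log(1+\min\{l\sigma^2,d-l\})$. For $d\ge 2l$ it does not depend on $d$. It is then linear in $l$ up to $l=\sigma^{-2}$ and logarithmic afterwards. This describes the additive error in the worst case over $\mu$, and particular measures may need fewer landmarks. For optimized landmarks we have determined the order at a small constant accuracy. Their optimal dependence on $\epsilon$ remains open.

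\appendix

\section{Proof of Lemma~\ref{lm:sym}}

Here and below we use the Sudakov--Fernique inequality~\cite[Theorem~7.2.11]{Ver} in the following form: if $F$ is a $\kappa$-Lipschitz map from a bounded Euclidean set $V$ to a Euclidean space, then
\begin{equation}\label{eq:SF}
w(F(V))\le\kappa\,w(V).
\end{equation}
Suprema of continuous functions are lower semicontinuous, so those below are measurable.

Let $V=\{(h(L_j))_j:h\in\mathcal H\}$, and let $V'$ be the set of coordinatewise products of two vectors of $V$. The product map is $\sqrt2$-Lipschitz on $V\times V$, and $w(V\times V)=2w(V)$. Hence $w(V')\le2\sqrt2\,\omega$. For a fixed $v_0\in V'$,
$$
\E_g\sup_{v\in V'}|\langle g,v\rangle|\le\E_g|\langle g,v_0\rangle|+\E_g\sup_{v,v'\in V'}\langle g,v-v'\rangle\le\sqrt D+4\sqrt2\,\omega.
$$
By symmetrization~\cite[Lemma~2.3.1]{VW}, the expectation in the lemma is at most $\frac2D\E\sup_{v\in V'}|\langle\xi,v\rangle|$, where $\xi$ has independent random signs. Writing $g_j=\xi_j|g_j|$ and applying Jensen's inequality replaces $\xi$ by $g$ at the cost of a factor $\sqrt{\pi/2}$. \qed

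\section{Proof of Lemma~\ref{lm:local}}

Let $\omega=\max_iw(V_i)\ge0$, and let $r$ range over the numbers $1,2,4,\dots$ smaller than $2D$. Set
$$
Z_{i,r}=\sup\{\langle g,v\rangle:v\in V_i,\ |\supp v|\le r\}.
$$
This is a $\sqrt r$-Lipschitz function of $g$ with mean at most $\omega$. Gaussian concentration gives $\Pb(Z_{i,r}>\omega+t)\le e^{-t^2/(2r)}$, so
$$
\E(Z_{i,r}-\omega)_+^4\le\int_0^\infty4t^3e^{-t^2/(2r)}dt=8r^2.
$$
Let $v\in V$ be nonzero and choose $r$ with $r/2<|\supp v|\le r$. Then $\langle g,v\rangle\le Z_{i,r}$ for every $i\in\supp v$. Averaging over these $i$ shows that
$$
\Bigl(\sup_{v\in V}\langle g,v\rangle-\omega\Bigr)_+^4\le\sum_r\frac2r\sum_{i=1}^D(Z_{i,r}-\omega)_+^4.
$$
The right side has mean at most $16D\sum_rr\le64D^2$. Jensen's inequality and $64^{1/4}<3$ finish the proof. \qed

\section{Proof of Lemma~\ref{lm:flats}}

\subsection*{Reductions}
It suffices to prove the bound $C\sqrt{lD}$ for linear subspaces of dimension $l\ge1$. Indeed, write an affine flat as $L=a+L^0$ with $L^0$ linear, and let $Q$ be the projection onto $(L^0)^\perp$. For $T>0$, let $\tilde L\subset\R^{d+1}$ be the span of $L^0\times\{0\}$ and $(a,T)$. It has dimension $l+1$, and as $T\to\infty$,
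$$
\dist((x,T),\tilde L)^2=\min_{\tau\in\R}\bigl\{|Q(x-\tau a)|^2+T^2(1-\tau)^2\bigr\}\longrightarrow\dist(x,L)^2.
$$
The bound therefore passes to each finite subset of the set in the lemma, and the width is the supremum of the widths of finite subsets.

For linear subspaces, $(1-|Q_jx|^2/t)_+=(1-|Q_j(x/\sqrt t)|^2)_+$. Thus the set in the lemma lies in the closed convex hull of
$$
V=\{((1-|Q_jx|^2)_+)_{j\le D}:x\in\R^d\}.
$$
This hull has the same width as $V$. By Lemma~\ref{lm:local}, it remains to show that $w(V_i)\le C\sqrt{lD}$ for a fixed $i$.

\subsection*{Removing the normal component}
A nonzero vector of $V_i$ comes from a point $x=y+z$ with $y\in L_i$ and $|z|\le1$. Define $a_j(y)\in\R\times\R^d$ by
$$
a_j(y)=\begin{cases}(1-|Q_jy|^2,\,-2Q_jy),&|Q_jy|\le2,\\0,&|Q_jy|>2.\end{cases}
$$
Then $|a_j(y)|\le5$, and
$$
(1-|Q_j(y+z)|^2)_+=\bigl(\langle a_j(y),(1,z)\rangle-|Q_jz|^2\bigr)_+.
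$$
If $|Q_jy|\le2$, this is the expansion of the square. Otherwise both sides vanish. The coordinatewise positive part is $1$-Lipschitz and fixes $0$, so~\eqref{eq:SF} gives
\begin{equation}\label{eq:split}
w(V_i)\le\sqrt2\,\E\sup_{y\in L_i}Z_y+\E\Bigl\|\sum_jg_jQ_j\Bigr\|,\qquad Z_y=\Bigl|\sum_jg_ja_j(y)\Bigr|,
\end{equation}
where $\|\cdot\|$ is the operator norm. Since $Q_j=I-P_j$ and $\|P_j\|_F^2=l$, the last term is at most
$$
\E\Bigl|\sum_jg_j\Bigr|+\E\Bigl\|\sum_jg_jP_j\Bigr\|_F\le\sqrt D+\sqrt{lD}.
$$

\subsection*{A packing bound}
Equip $L_i$ with the pseudometric
$$
\Delta(y,y')=\Bigl(\frac1D\sum_j|a_j(y)-a_j(y')|^2\Bigr)^{1/2}\le10.
$$
We claim that if $0<\eta\le10$ and $y_1,\dots,y_R\in L_i$ have pairwise distances greater than $\eta$, then
\begin{equation}\label{eq:pack}
R\le(C/\eta)^{6l}.
\end{equation}
We use Dudley's random extraction argument~\cite{Dud} and assume $R\ge2$. For two of the points $y,y'$, let $\pi$ be the fraction of indices $j$ with
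\begin{equation}\label{eq:sep}
|a_j(y)-a_j(y')|>\eta/2.
\end{equation}
Then $\eta^2<100\pi+\eta^2/4$, so $\pi>\eta^2/200$. Draw $s=\max\{l,\lceil400\eta^{-2}\log R\rceil\}$ indices independently and uniformly. Since $\binom R2e^{-s\eta^2/200}<1$, there is a list of $s$ indices that contains an index satisfying~\eqref{eq:sep} for every pair. Fix such a list.

Group the points according to the set $J$ of listed indices with $|Q_jy|\le2$. For all sufficiently small $\zeta>0$, the polynomials $|Q_jy|^2-4-\zeta$ are nonzero at all $R$ points, and their signs determine $J$. Warren's theorem~\cite[Theorem~3]{War} states that $s\ge l$ real polynomials of degree at most $2$ in $l$ variables take at most $(8es/l)^l$ sign vectors in $\{\pm1\}^s$. This bounds the number of groups.

Within one group, $a_j$ vanishes for the listed indices outside $J$. For $j\in J$,
$$
|a_j(y)-a_j(y')|^2\le(16+4)\,|Q_j(y-y')|^2.
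$$
If $J$ is empty, the group therefore has one point. Otherwise its points lie in the ball of radius $2$ of the seminorm $\max_{j\in J}|Q_jy|$, and by~\eqref{eq:sep} they are $\eta/10$-separated in this seminorm. Comparing volumes in the quotient normed space, which has dimension at most $l$, bounds their number by $(1+40/\eta)^l\le(50/\eta)^l$.

Put $u=R^{1/l}$. Since $s/l\le1+400\eta^{-2}\log u$, we obtain
$$
u\le\frac{8es}l\cdot\frac{50}\eta\le C\eta^{-3}(1+\log u)\le2C\eta^{-3}\sqrt u.
$$
This proves~\eqref{eq:pack}.

\subsection*{Chaining}
The increment $|Z_y-Z_{y'}|$ is at most the norm of a centered Gaussian vector $\xi$ with $\E|\xi|^2=D\Delta(y,y')^2$. Diagonalizing its covariance and using Jensen's inequality gives $\E\exp(|\xi|^2/(4\E|\xi|^2))\le\sqrt2$. So the increment has sub-Gaussian norm at most $2\sqrt D\,\Delta(y,y')$. Dudley's entropy bound, in the form~\cite[Corollary~2.2.5]{VW} that needs no centering, and~\eqref{eq:pack} give
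$$
\E\sup_y|Z_y-Z_0|\le C\sqrt D\int_0^{10}\sqrt{l\log(C/\eta)}\,d\eta\le C\sqrt{lD}.
$$
The supremum can be restricted to a countable set, because $Z_y$ is a continuous function of the finite-dimensional vector $(a_j(y))_j$. Finally, $\E Z_0=\E|\sum_jg_j|\le\sqrt D$. Substituting in~\eqref{eq:split} completes the proof. \qed

\section{Proof of Lemma~\ref{lm:det}}

The function $h(t)=e^{1-1/t}$ satisfies $0\le h'\le4/e$ on $(0,1]$, and $h(1/(1+s))=e^{-s}$. By~\eqref{eq:SF}, it suffices to prove that $\E\sup_{|x|=1}|F(x)|\le C\sqrt{\Lambda D}$, where
$$
F(x)=\sum_j\frac{g_j}{1+N|Q_jx|^2}.
$$
We fix $0<q\le1/2$ and $\beta\in\{0,q\}$, to be chosen at the end. Let $p$ be the smallest even integer with $p\ge1+8N\log(1/q)$, and let $p'=p/(p-1)$. Since $N\log(1/q)\ge\log2$,
\begin{equation}\label{eq:p}
N\le p\le13N\log(1/q).
\end{equation}

\subsection*{Symmetric powers}
For a $d\times d$ matrix $A$, let $A^{(m)}$ be the restriction of $A^{\otimes m}$ to the symmetric tensors, with $A^{(0)}=1$. Then $(AB)^{(m)}=A^{(m)}B^{(m)}$. If $A$ is symmetric, so is $A^{(m)}$, and its eigenvalues are the monomials of degree $m$ in the eigenvalues of $A$. This gives the classical identity
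\begin{equation}\label{eq:gen}
\sum_{m\ge0}\tr A^{(m)}=\det(I-A)^{-1},\qquad 0\preceq A\prec I,
\end{equation}
known as MacMahon's master theorem or as the partition function of free bosons. Each $P_j^{(m)}$ is an orthogonal projection, whose rank $r_m$ does not depend on $j$. By~\eqref{eq:gen}, $\sum_mr_mq^m=(1-q)^{-l}$.

Let $X_m=\sum_jg_jP_j^{(m)}$ and $Y=\sum_mq^m\tr X_m^p$. We need a special case of the noncommutative Khintchine inequality, which has a direct proof. Every moment $\E g_{j_1}\cdots g_{j_p}$ is nonnegative, and every product $P_{j_1}^{(m)}\cdots P_{j_p}^{(m)}$ has rank at most $r_m$ and norm at most $1$. Expanding the power gives
$$
\E\tr X_m^p\le r_m\,\E\Bigl(\sum_jg_j\Bigr)^p\le r_m(pD)^{p/2}.
$$
Therefore
\begin{equation}\label{eq:Y}
\E Y^{1/p}\le(\E Y)^{1/p}\le(1-q)^{-l/p}\sqrt{pD}.
\end{equation}

\subsection*{A bound that does not depend on the point}
For a unit vector $x$, put
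$$
A=\beta I+(1-\beta)\frac N{N+1}xx^T.
$$
The matrix $I-P_jAP_j$ is the identity on $L_j^\perp$. Computing its determinant on $L_j$ gives
$$
\det(I-P_jAP_j)=(1-\beta)^l\Bigl(1-\frac N{N+1}|P_jx|^2\Bigr)=\frac{(1-\beta)^l}{N+1}\bigl(1+N|Q_jx|^2\bigr).
$$
Since $\tr(P_jAP_j)^{(m)}=\tr(A^{(m)}P_j^{(m)})$, identity~\eqref{eq:gen} yields
\begin{equation}\label{eq:F}
F(x)=\frac{(1-\beta)^l}{N+1}\sum_{m\ge0}\tr(A^{(m)}X_m).
\end{equation}
Let $B=q^{1-p'}A^{p'}$ and let $\|\cdot\|_p$ be the Schatten norm. We apply H\"older's inequality first to each trace and then to the sum. Since $p'/p=p'-1$,
\begin{equation}\label{eq:holder}
\begin{aligned}
\sum_m|\tr(A^{(m)}X_m)|&\le\sum_m\bigl(q^{-m/p}\|A^{(m)}\|_{p'}\bigr)\bigl(q^{m/p}\|X_m\|_p\bigr)\\
&\le\Bigl(\sum_m\tr B^{(m)}\Bigr)^{1/p'}Y^{1/p}.
\end{aligned}
\end{equation}
On $x^\perp$ the matrix $B$ has the eigenvalue $q^{1-p'}\beta^{p'}=\beta$, because $\beta\in\{0,q\}$. In the direction of $x$, the eigenvalue of $A$ is
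$$
a=1-\frac{1-\beta}{N+1}\le1-\frac1{4N}\le e^{-1/(4N)}.
$$
By the choice of $p$, the corresponding eigenvalue of $B$ satisfies $b\le q^{-1/(p-1)}a\le e^{-1/(8N)}$. Hence $(1-b)^{-1}\le8N+1$, and~\eqref{eq:gen} gives
$$
\sum_m\tr B^{(m)}\le(8N+1)(1-\beta)^{-(d-1)}.
$$
By~\eqref{eq:F} and~\eqref{eq:holder}, every unit vector $x$ satisfies $|F(x)|\le8(1-\beta)^{l-(d-1)/p'}Y^{1/p}$. With~\eqref{eq:Y}, we conclude that
\begin{equation}\label{eq:master}
\E\sup_{|x|=1}|F(x)|\le8\kappa\sqrt{pD},\qquad\kappa=(1-\beta)^{l-(d-1)/p'}(1-q)^{-l/p}.
\end{equation}

\subsection*{Two choices of the parameters}
First take $\beta=0$ and $q=N/(N+l)$. Here $q\le1/2$ because $l\ge N$. By~\eqref{eq:p},
$$
\kappa=(1+N/l)^{l/p}\le e^{N/p}\le e,\qquad p\le13N\log(1+l/N).
$$
Next take $\beta=q=1/(1+d-l)$. Since $l-l/p=l/p'$,
$$
\kappa=\Bigl(1+\frac1{d-l}\Bigr)^{(d-l-1)/p'}\le e,\qquad p\le13N\log(1+d-l).
$$
For the better of the two choices, \eqref{eq:master} gives $\E\sup_{|x|=1}|F(x)|\le8e\sqrt{13\Lambda D}$. \qed

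\section{Proof of Lemma~\ref{lm:shatter}}

Let $b=\lfloor\min\{N,(l+1)/2\}\rfloor$ and $B=\min\{d-l,\ l/(2b-1)\}$. Both are at least $1$. Let $t\ge1$ be the integer with $2^{t-1}\le B<2^t$, and put $M=bt$.

Choose orthonormal vectors $e_{i,z}$, for $i\le b$ and $z\in\{\pm1\}^t$, and a subspace $E$ of dimension $d-l-2^{t-1}$ orthogonal to them. They fit in $\R^d$ because $(2b-1)2^{t-1}\le l$. Identify an index $j\le M$ with a pair $(i,s)$, where $i\le b$ and $s\le t$. Write $u=(u^1,\dots,u^b)$ with $u^i\in\{\pm1\}^t$, and define
$$
L_{(i,s)}^\tau=\bigl(E+\operatorname{span}\{e_{i,z}:z_s=-\tau\}\bigr)^\perp,\qquad x_u=\frac1{\sqrt b}\sum_{i=1}^be_{i,u^i}.
$$
These subspaces are distinct and have dimension $l$. The squared distance from $x_u$ to $L_j^\tau$ is $0$ if $u_j=\tau$ and $1/b$ otherwise. So the formula in the lemma holds with $\theta=e^{-N/b}\le1/e$.

It remains to bound $M$. If $N\ge(l+1)/2$, then $M\ge b\ge l/2\ge\Lambda/2$. Otherwise $b=\lfloor N\rfloor$, so $N\le2b$ and $\min\{l/N,d-l\}\le2B<2^{t+1}$. Then $\Lambda\le2b\log(1+2^{t+1})\le4bt=4M$. \qed

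\section{Proof of Theorem~\ref{thm:lower}}

We use the objects of Lemma~\ref{lm:shatter} and write $H$ for the Hamming distance.

For the first part we follow Assouad's method~\cite[Chapter~2]{Tsy}. Let $\alpha=\frac14\min\{1,\sqrt{M/D}\}$. For $v\in\{\pm1\}^M$, let $\mu_v$ give mass $(1+\alpha v_j\tau)/(2M)$ to $L_j^\tau$, and let $k_v$ be its kernel. Then
$$
k_v(x_u,x_u)=\frac{1+\theta^2}2+\frac{(1-\theta^2)\alpha}{2M}\langle u,v\rangle.
$$
Taking $u=v$ shows that $\|k_v-k_{v'}\|_\infty\ge(1-\theta^2)\alpha H(v,v')/M$. Let $\tilde v$ minimize $\|\tilde k-k_{\tilde v}\|_\infty$. By the triangle inequality,
\begin{equation}\label{eq:assouad}
\|\tilde k-k_v\|_\infty\ge\frac{(1-\theta^2)\alpha}{2M}H(\tilde v,v).
\end{equation}
If $H(v,v')=1$, the Kullback--Leibler divergence between $\mu_v^{\otimes D}$ and $\mu_{v'}^{\otimes D}$ is
$$
\frac{D\alpha}M\log\frac{1+\alpha}{1-\alpha}\le\frac{4D\alpha^2}M\le\frac14.
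$$
By Pinsker's inequality their total variation distance is at most $1/2$. For a uniformly random $v$, it follows that $\Pb(\tilde v_j\ne v_j)\ge1/4$ for each $j$. By~\eqref{eq:assouad}, the average risk is at least $(1-e^{-2})\alpha/8$. Since $M\ge\Lambda/4$, this is at least $\frac1{80}\min\{1,\sqrt{\Lambda/D}\}$.

For the second part, let $\mu$ be uniform on the $2M$ subspaces. Let $U\subset\{\pm1\}^M$ be a maximal set with pairwise Hamming distances at least $M/4$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Thus $|U|\ge e^{M/8}$. For distinct $u,u'\in U$,
$$
\begin{aligned}
|\Psi(x_u)-\Psi(x_{u'})|^2&\ge\int\bigl(f(x_u,L)-f(x_{u'},L)\bigr)^2d\mu(L)-\frac4{100}\\
&=(1-\theta)^2\frac{H(u,u')}M-\frac4{100}>0.24^2.
\end{aligned}
$$
Also $|\Psi(x_u)|\le1.005$. Comparing volumes in $\R^D$ gives $e^{M/8}\le(1+2.01/0.24)^D\le10^D$. Hence $D\ge M/20\ge\Lambda/80$. \qed

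\section{Proof of Corollary~\ref{cor:eig}}

We work on the event $\|\hat k-k_\mu\|_\infty\le\epsilon$ of Theorem~\ref{thm:upper}. The spectrum of $\mb L_n$ lies in $[0,1]$, so $\gamma\le1$, and also $\rho\le1$. We have $|\hat\rho_i-\rho_i|\le\epsilon\le\rho/2$. Thus $t_{ij}=(\hat\rho_i\hat\rho_j/(\rho_i\rho_j))^{1/2}$ is within $\epsilon/\rho$ of $1$, and
$$
n\,|(\hat{\mb L}_n-\mb L_n)_{ij}|=\frac{|\hat W_{ij}-t_{ij}W_{ij}|}{\sqrt{\hat\rho_i\hat\rho_j}}\le\frac{4\epsilon}{\rho^2}=:\eta\le\frac\gamma3.
$$
In particular $\|\hat{\mb L}_n-\mb L_n\|\le\eta$. By Weyl's inequality, the eigenvalue $\hat\lambda$ with the same index as $\lambda$ satisfies $|\hat\lambda-\lambda|\le\eta$, so $\hat\lambda\ge2\gamma/3$. The Davis--Kahan theorem~\cite[Corollary~1]{YWS} gives $|\hat{\mb v}-\mb v|\le2^{3/2}\eta/\gamma$ for a suitable sign. Now
$$
\hat\lambda(\hat{\mb v}-\mb v)=(\hat{\mb L}_n-\mb L_n)\hat{\mb v}+\mb L_n(\hat{\mb v}-\mb v)+\frac{\lambda-\hat\lambda}\lambda\,\mb L_n\mb v.
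$$
The rows of $\hat{\mb L}_n-\mb L_n$ have norm at most $\eta/\sqrt n$, and those of $\mb L_n$ have norm at most $1/(\rho\sqrt n)$. Therefore
$$
\sqrt n\,\|\hat{\mb v}-\mb v\|_\infty\le\frac3{2\gamma}\Bigl(\eta+\frac{3\eta}{\rho\gamma}+\frac\eta{\rho\gamma}\Bigr)\le\frac{30\,\epsilon}{\rho^3\gamma^2},
$$
as claimed. \qed

\end{document}
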